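\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\title{Exact Bandwidth Thresholds for On-line Energy-Efficient Downlink Transmission Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A transmitter that knows all future packets can meet their deadlines with minimum energy by solving a convex program. This paper determines exactly what can replace that knowledge when each packet has its own convex energy function. Suppose that packets are due at most $D$ time units after they arrive, and that arrivals are seen $H$ time units ahead. For nonpreemptive first-come-first-served transmission, an on-line controller with $1+D/H$ times the nominal bandwidth meets every deadline and spends no more energy on any packet than the off-line optimum. With any less bandwidth, every on-line controller has an unbounded competitive ratio, even if it is randomized and the channel is Gaussian. If deadlines are ordered like arrivals and $D$ is unbounded, the threshold is exactly $4$, and no lookahead is needed. If preemption is allowed, it is the piecewise linear interpolation of $1+\log_2(1+D/H)$. Under arbitrary fading that is known $G$ time units ahead, it is $1+D/\min(H,G-D)$. We also obtain the dependence on the shortest relative deadline, and guarantees at the nominal bandwidth.
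\end{abstract}

\begin{IEEEkeywords}
wireless networks, energy-efficiency, real-time systems, receding horizon control, competitive analysis, resource augmentation.
\end{IEEEkeywords}

\section{Introduction}

A wireless node saves energy by transmitting slowly. When packets have hard deadlines, this creates a risk: time spent on the current packet may be needed by a packet that has not yet arrived. On a Gaussian channel, power grows exponentially with the rate, so a small misjudgment can be very expensive. On a downlink, the next packet may also be addressed to a receiver with a far worse channel. A designer can reduce the risk by predicting traffic or by provisioning spare bandwidth. We ask how much of each is needed.

The off-line problem is well understood. Uysal-Biyikoglu et al.\ \cite{UPE} solved it for one receiver and a common deadline. El Gamal et al.\ \cite{Gamal} allowed packet-dependent energy functions, and proposed an on-line heuristic based on a lookahead buffer. Zafer and Modiano \cite{Zafer} treated individual deadlines, and Chen et al.\ \cite{Chen} treated individual delay constraints under fading. Miao, Mao and Cassandras \cite{MMC} studied the Downlink Transmission Scheduling (DTS) problem, in which arrival times, deadlines, sizes and energy functions are all arbitrary. They solved it by a decomposition algorithm called GCTDA. Faster algorithms for convex programs with such nested constraints were later given by Vidal et al.\ \cite{Vidal}.

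Much less is known on-line, unless a stochastic model is assumed, as in \cite{Lee}. In \cite{MMC}, a Receding Horizon (RH) controller with a lookahead window is shown to preserve feasibility, but its energy is assessed only by simulation. Deshmukh and Vaze \cite{DV} considered $N$ equal packets, one receiver and a common deadline. They obtained the competitive ratio $1+\log N$ when $N$ is known, and observed that no finite ratio is possible when it is not. In processor speed scaling, Yao et al.\ \cite{YDS} and Bansal et al.\ \cite{BKP} obtained finite ratios when all jobs share the power function $s^\alpha$, and Bamas et al.\ \cite{Bamas} studied the use of predictions. The worst-case ratios grow at least exponentially with $\alpha$. It is also shown in \cite{BKP} that the optimal ratio for the peak speed is $e$.

The papers closest to ours are \cite{MMC}, whose model and lookahead window we adopt, and \cite{DV}. To our knowledge, no worst-case energy guarantee was known for the general DTS problem with any finite lookahead.

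We show that the problem has a sharp threshold in bandwidth. At the threshold, an on-line controller uses no more energy than a clairvoyant scheduler with the nominal bandwidth. Below it, no finite competitive ratio exists. We compute the threshold in the four settings of Table~\ref{tab}. The controllers need no statistical assumptions, and their guarantees do not depend on the number of packets, their sizes, the channel gains, or the growth of the energy functions. For example, if the lookahead is ten times the longest relative deadline, then $10\%$ of spare bandwidth is as good as knowing the entire future, and $9\%$ gives no finite guarantee.

\begin{table}[t]
\centering
\caption{Bandwidth thresholds with no lower bound on relative deadlines. $\Lambda(R)$ interpolates $1+\log_2R$ linearly between powers of two.}
\label{tab}
\begin{tabular}{|l|c|c|}
\hline
Setting & Threshold & Theorem\\ \hline
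FCFS, as in \cite{MMC} & $1+D/H$ & \ref{thm:fcfs}\\
FCFS, ordered deadlines, $D=\infty$ & $4$ & \ref{thm:four}\\
Preemptive & $\Lambda(1+D/H)$ & \ref{thm:pre}\\
Preemptive, fading & $1+\frac{D}{\min(H,G-D)}$ & \ref{thm:fade}\\ \hline
\end{tabular}
\end{table}

Section II formulates the problem and credits the techniques that we build on. Section III presents the controllers and the thresholds. Section IV draws consequences for systems without spare bandwidth or without prediction, and Section V concludes. All proofs are in the Appendix.

\section{The On-line Downlink Transmission Scheduling Problem and Related Work}

An instance consists of finitely many packets, also called tasks. Task $i$ has an arrival time $a_i$, a deadline $d_i>a_i$, and a size $v_i>0$. We call $[a_i,d_i]$ its \emph{window}. Unless stated otherwise,
\[
\delta\le d_i-a_i\le D
\]
for known constants $0\le\delta\le D<\infty$ with $D>0$.

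The nominal bandwidth is $1$, and \emph{channel time} is the product of bandwidth and time. One unit of data of task $i$ costs energy $\omega_i(\tau)$ if it receives channel time $\tau$. Sending the whole task uniformly in channel time $s$ therefore costs
\[
f_i(s)=v_i\,\omega_i(s/v_i).
\]
We make the same assumption as \cite{MMC}.

\begin{assumption}\label{A}
On $(0,\infty)$, each $\omega_i$ is a nonnegative, decreasing, strictly convex and differentiable function whose derivative tends to $-\infty$ at $0$.
\end{assumption}

The main example is the Gaussian channel with gain $g_i>0$. With data in nats and normalized noise, it gives the \emph{Shannon function}
\begin{equation}\label{shannon}
f_i(s)=s\,(e^{v_i/s}-1)/g_i .
\end{equation}

A transmitter with bandwidth $\sigma$ supplies $\sigma$ units of channel time per unit of time. We consider three problems. In each, all deadlines must be met and the total energy is to be minimized.

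\textbf{P1 (FCFS).} This is the problem of \cite{MMC}. Tasks are indexed so that $a_1\le a_2\le\cdots$, and are sent in this First-Come-First-Served order without preemption. Task $i$ starts at a time $b_i$, its channel time $s_i>0$ is fixed at that moment, and it departs at $x_i$, where $x_0=-\infty$ and
\[
b_i\ge\max(x_{i-1},a_i),\qquad x_i=b_i+s_i/\sigma\le d_i .
\]

\textbf{P2 (preemptive).} Tasks may be interrupted, reordered and sent side by side. At time $t$, task $i$ has bandwidth $z_i(t)\ge0$ and data rate $\rho_i(t)\ge0$. Both vanish outside its window, and
\[
\textstyle\sum_i z_i(t)\le\sigma,\qquad \int\rho_i(t)\,dt=v_i .
\]
The energy of the task is $\int\rho_i\,\omega_i(z_i/\rho_i)\,dt$. The integrand is $0$ where $\rho_i=0$, and $\omega_i(0)$ is defined as a limit.

\textbf{P3 (fading).} This is \textbf{P2} with an energy function $\omega_i(\tau,t)$ that is piecewise constant in $t$, with finitely many pieces, and satisfies Assumption~\ref{A} on each piece. In the Gaussian case, the gain is a step function $g_i(t)$.

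At time $t$, an \emph{on-line controller with lookahead $H\ge0$} knows exactly the tasks with $a_i\le t+H$. We call these tasks \emph{visible}. In \textbf{P3}, it knows the functions $\omega_i(\cdot,t')$ of visible tasks only for $t'\le t+G$, where $G\ge0$ is the channel lookahead.

Let $\OPT$ be the minimum off-line energy of the same problem with $\sigma=1$. A controller is \emph{$C$-competitive} on a class of instances if, on each of them, it meets all deadlines and has expected energy at most $C\cdot\OPT$. The expectation is over the controller's own random choices.

\begin{definition}\label{def}
A problem has \textbf{bandwidth threshold} $\sigma^*$ if both of the following hold.

\emph{(i)} Some deterministic controller with bandwidth $\sigma^*$ is $1$-competitive on all instances.

\emph{(ii)} For $1\le\sigma<\sigma^*$ and $C<\infty$, no randomized controller with bandwidth $\sigma$ is $C$-competitive on the instances with Shannon functions.

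If $\sigma^*=\infty$, only \emph{(ii)} is required.
\end{definition}

Extra bandwidth is the wireless form of speed augmentation, introduced by Kalyanasundaram and Pruhs \cite{KP}. Nguyen \cite{Nguyen} used augmentation in energy-aware scheduling, by an amount that depends on the power function.

Several of our tools have earlier sources. Lemma~\ref{lem:mono} is a form of the known monotonicity of separable convex allocation \cite{Fuji,Groen,Vidal}. Averaging the solutions of shifted finite-horizon problems, which we use for \textbf{P2} and \textbf{P3}, is the idea of averaging fixed horizon control \cite{Lin}. The recurrence behind the constant $4$ is familiar from overload scheduling \cite{Baruah}. Chrobak et al.\ \cite{Chrobak} showed that no constant speed-up gives $1$-competitiveness for tasks with linear profits. Our lower bound for \textbf{P2} builds on their use of geometric scales and rapidly growing weights. Our lower bound for \textbf{P3} uses elimination rounds, as in on-line assignment \cite{ANR}. The new contributions are the thresholds themselves, together with the controllers and instances that meet exactly at them.

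\section{Main Results}

\subsection{Two Properties of the Off-line Problem}

For a set $B$ of tasks, let $W_i^B=[a_i,d_i]$ in \textbf{P2}, and let $W_i^B=[a_i,\min_{j\in B,\,j\ge i}d_j]$ in \textbf{P1}. For $U\subseteq B$, write $W^B(U)=\bigcup_{i\in U}W_i^B$ and $s(U)=\sum_{i\in U}s_i$. With $|\cdot|$ denoting length, consider
\[
\begin{array}{rl}
Q(B): & \min_{s\ge0}\ \sum_{i\in B}f_i(s_i)\\[2pt]
\text{s.t.} & s(U)\le|W^B(U)|\quad\text{for all }U\subseteq B.
\end{array}
\]

\begin{lem}\label{lem:mono}
\emph{(i)} In \textbf{P1} and \textbf{P2}, $Q(B)$ is equivalent to the off-line problem for $B$ with $\sigma=1$. It has a unique solution $s^B$, which is positive. In \textbf{P1}, its constraints are equivalent to
\begin{equation}\label{chain}
\textstyle\sum_{i=p}^q s_i\le d_q-a_p\quad\text{for all }p\le q .
\end{equation}

\emph{(ii)} Let $A\subseteq B$, where in \textbf{P1} the set $A$ is an initial segment of $B$. Then $s_i^A\ge s_i^B$ for all $i\in A$.
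\end{lem}

We write $s^*$ for the solution of the whole instance. By part \emph{(ii)}, a controller that takes its channel times from partial instances never spends too much energy. The difficulty is then to meet the deadlines.

The second property works in the opposite direction. A \emph{pattern} is a finite list of tasks, each having a window, a \emph{demand} $w_i>0$ and a real \emph{rank}, but no energy function.

\begin{definition}
Task $i$ is \textbf{protected} in a pattern $I$ if the following vector satisfies the constraints of $Q(I)$: $s_j=w_j$ for the tasks of rank at least that of $i$, and $s_j=0$ for all others.
\end{definition}

\begin{lem}\label{lem:protect}
In \textbf{P1} or \textbf{P2}, suppose that a randomized controller with bandwidth $\sigma$ and lookahead $H$ is $C$-competitive on Shannon instances. Let $\theta>\sigma$, and let $\mathcal F$ be a finite family of patterns with admissible windows. Then there is a deterministic controller for patterns, with the same bandwidth and lookahead, that on every pattern in $\mathcal F$ meets all deadlines and gives each protected task $i$ channel time at least $\sigma w_i/\theta$.
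\end{lem}

This lemma removes both energy and randomization from the lower bounds. It remains to make the controller serve protected tasks until it runs out of time.

\subsection{First-Come-First-Served Transmission}

The RH controller of \cite{MMC} plans from the current state and assumes the worst about the first unseen task. Our controller ignores its own state, assumes that no further task will arrive, and relies on the spare bandwidth to recover when that assumption fails. For $i=1,2,\ldots$, \emph{Controller 1} proceeds as follows.

\smallskip
\noindent\textbf{step 1} Wait until $b_i=\max(x_{i-1},a_i)$.

\noindent\textbf{step 2} Let $A$ be the set of all visible tasks, including those already sent. Solve $Q(A)$ with the original windows, for example by GCTDA.

\noindent\textbf{step 3} Send task $i$ with $s_i=s_i^A$.
\smallskip

If $H+\delta>0$, let $\sigma_1$ be the unique solution $\sigma>1$ of
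\begin{equation}\label{sigma1}
(\sigma-1)H+\frac{(\sigma-1)^2}{\sigma}\,\delta=D .
\end{equation}
It exists because the left side increases from $0$ to $\infty$ on $[1,\infty)$. If $H=\delta=0$, let $\sigma_1=\infty$.

\begin{thm}\label{thm:fcfs}
The bandwidth threshold of \textbf{P1} is $\sigma_1$. With bandwidth $\sigma_1<\infty$, Controller 1 meets all deadlines and spends at most $f_i(s_i^*)$ on every task $i$.
\end{thm}

For $\delta=0$, the threshold is $1+D/H$. When all relative deadlines are equal, as in the on-line experiments of \cite{MMC}, it is $(3+\sqrt5)/2$ at $H=0$ and $1+1/\sqrt2$ at $H=D$. It exceeds $1$ for every finite $H$. Hence no controller for \textbf{P1}, RH or otherwise, has a finite competitive ratio at the nominal bandwidth.

The threshold diverges as $H+\delta\to0$ because an urgent task can arrive behind a long backlog of less urgent ones. Ordered deadlines exclude this.

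\begin{thm}\label{thm:four}
Consider \textbf{P1} with $d_1\le d_2\le\cdots$ and no bounds on the window lengths. For every finite $H\ge0$, the bandwidth threshold is $4$. Controller 1 attains it, spending at most $f_i(s_i^*)$ on every task $i$. The threshold remains $4$ if all tasks have a common deadline.
\end{thm}

\subsection{Preemptive Transmission}

Preemption helps the controller, but it also helps the off-line benchmark. For $H+\delta>0$, define
\[
R=\frac{H+D}{H+\delta},\quad k=\lfloor\log_2R\rfloor,\quad \Lambda(R)=k+\frac{R}{2^k},
\]
\begin{equation}\label{sigma2}
\sigma_2=\Lambda(R)+\frac{\delta}{H+\delta}.
\end{equation}
The function $\Lambda$ is continuous and unbounded. If $H=\delta=0$, let $\sigma_2=\infty$.

The controller works on $k+2$ time scales $P_j$, with weights $\mu_j$:
\begin{gather*}
P_j=2^j(H+\delta),\quad \mu_j=\frac1{2P_j}\quad(0\le j\le k),\\
P_{k+1}=H+D,\quad \mu_{k+1}=\mu_k .
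\end{gather*}
Let $A_j(t)$ be the set of tasks $i$ with
\[
t\in[a_i-H,\,d_i]\subseteq[t-P_j,\,t+P_j].
\]
These tasks are visible at time $t$, and the sets change only finitely often. \emph{Controller 2} proceeds as follows.

\smallskip
\noindent\textbf{step 1} Maintain the solutions of all $Q(A_j(t))$, and set
\[
\phi_i(t)=\sum_{j:\,i\in A_j(t)}\mu_j,\qquad
\psi_i(t)=\sum_{j:\,i\in A_j(t)}\mu_j\,s_i^{A_j(t)} .
\]

\noindent\textbf{step 2} During $[t,t+dt]$, allot channel time $\psi_i(t)\,dt$ to the next $v_i\phi_i(t)\,dt$ units of data of task $i$. We call this channel time \emph{work}. It is released at time $\max(t,a_i)$.

\noindent\textbf{step 3} Serve released work with total capacity $\sigma$, giving priority to earlier deadlines and breaking ties in a fixed order.
\smallskip

\begin{thm}\label{thm:pre}
The bandwidth threshold of \textbf{P2} is $\sigma_2$. With bandwidth $\sigma_2<\infty$, Controller 2 meets all deadlines and spends at most $f_i(s_i^*)$ on every task $i$.
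\end{thm}

For $\delta=0$ and $H\ge D$, the threshold is again $1+D/H$. For shorter lookahead, it grows only logarithmically in $D/H$. With equal relative deadlines and no lookahead, it is $2$. Note that \textbf{P2} is the speed scaling model of \cite{YDS} with a separate power function for each job.

\subsection{Fading Channels}

Under fading, a transmission cannot be moved in time without changing its cost. Define
\[
h=\min(H,\,G-D),\qquad \sigma_3=1+D/h,
\]
with $\sigma_3=\infty$ if $h\le0$. For $h>0$, \emph{Controller 3} proceeds as follows.

\smallskip
\noindent\textbf{step 1} At each time $u$, let $A(u)=\{i:u\le a_i<u+h\}$. Compute an optimal off-line schedule $(z^u,\rho^u)$ for $A(u)$ with $\sigma=1$, keeping it fixed while $A(u)$ is unchanged.

\noindent\textbf{step 2} Send task $i$ according to
\[
(z_i,\rho_i)=\frac1h\int_{a_i-h}^{a_i}(z_i^u,\rho_i^u)\,du .
\]

\begin{thm}\label{thm:fade}
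The bandwidth threshold of \textbf{P3} is $\sigma_3$, and Controller 3 attains it when $h>0$. The lower bound holds even if all tasks have the same size, all windows have length $D$, and the gains take only two values.
\end{thm}

Here the main content is the lower bound: plain averaging cannot be improved for any $H$, $G$ and $D$. The theorem also shows how to balance the two kinds of prediction. Channel lookahead beyond $H+D$ does not lower the threshold, and neither does traffic lookahead beyond $G-D$.

\section{On-line Control without Spare Bandwidth or without Prediction}

A transmitter with the nominal bandwidth can follow the timetable of any of our controllers by using more power. This gives the next result.

\begin{cor}\label{cor:nominal}
Consider Shannon functions and $\sigma=1$.

\emph{(i)} Let $\sigma^*$ be a finite threshold from Theorem~\ref{thm:fcfs}, \ref{thm:four} or \ref{thm:pre}. Let $\nu_i=v_i/s_i^*$ be the off-line spectral efficiency of task $i$. Some deterministic controller meets all deadlines and spends at most $e^{(\sigma^*-1)\nu_i}f_i(s_i^*)$ on every task $i$.

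\emph{(ii)} In \textbf{P3} with $h>0$, restrict the off-line benchmark to schedules with $\rho_i\le\nu z_i$, where $\nu$ is known, and consider the instances that admit such a schedule. The best competitive ratio $C(\nu)$, deterministic or randomized, satisfies
\[
C(\nu)\le e^{\nu D/h},\qquad \lim_{\nu\to\infty}\frac{\ln C(\nu)}{\nu}=\frac Dh .
\]
\end{cor}

In \textbf{P1}, the ratio is thus at most $e^{\nu D/H}$ with $\nu=\max_i\nu_i$. A long lookahead is therefore nearly optimal at moderate spectral efficiency, although no finite lookahead works for all instances.

A transmitter that cannot predict traffic can instead delay it, as the lookahead buffer of \cite{Gamal} does. In \textbf{P2}, this is an optimal use of extra delay.

\begin{cor}\label{cor:delay}
In \textbf{P2}, suppose that the controller has no lookahead but may finish each task $i$ by $d_i+H$, while $\OPT$ keeps the deadlines $d_i$. The bandwidth threshold is still $\sigma_2$.
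\end{cor}

\section{Conclusions}

On-line downlink scheduling with task-dependent energy functions has a sharp bandwidth threshold, at which the best competitive ratio falls from infinity to at most one. We computed it for FCFS transmission, for preemptive transmission, and for arbitrary fading. If $\delta=0$, $H\ge D$ and $G\ge H+D$, all three thresholds equal $1+D/H$.

The model assumes exact predictions and has no circuit power or peak power limit. The lower bounds use arbitrarily large spectral efficiencies and gain ratios, and Corollary~\ref{cor:nominal} shows that large spectral efficiencies are unavoidable when the threshold is finite. We have not determined the exact competitive ratio below the threshold for a fixed spectral efficiency.

\begin{center}
APPENDIX
\end{center}

\textbf{Proof of Lemma \ref{lem:mono}:}
\emph{(i)} In \textbf{P1}, starting each task as early as possible gives $x_q=\max_{p\le q}(a_p+\sum_{i=p}^qs_i)$. Hence $s$ can be scheduled if and only if (\ref{chain}) holds. A feasible schedule sends task $i$ within $W_i^B$, so it satisfies the constraints of $Q(B)$. Conversely, these constraints imply (\ref{chain}), because $W^B(\{p,\ldots,q\})\subseteq[a_p,d_q]$.

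In \textbf{P2}, the max-flow min-cut theorem shows that the constraints describe exactly the achievable channel times $s_i=\int z_i$. By Jensen's inequality, task $i$ costs at least $f_i(s_i)$, with equality if $\rho_i$ is proportional to $z_i$.

The feasible set is compact and contains a positive vector. With $f_i(0)$ defined as a limit, the cost is lower semicontinuous, so a minimizer exists. It is positive, since otherwise a small move toward a positive vector would lower the cost by Assumption~\ref{A}. It is unique by strict convexity.

\emph{(ii)} Call $U$ \emph{tight} for $s^B$ if $s^B(U)=|W^B(U)|$. Since $|W^B(\cdot)|$ is submodular, unions and intersections of tight sets are tight. Every task $j$ lies in a tight set, because otherwise $s_j^B$ could be increased. Let $U_j$ be the smallest such set, and let $\lambda_j^B=-f_j'(s_j^B)$.

If $l\in U_j$, a small transfer of channel time from $l$ to $j$ is feasible, so optimality gives $\lambda_l^B\ge\lambda_j^B$. Each set $\{j:\lambda_j^B\ge\lambda\}$ is therefore a union of sets $U_j$, and is tight. The same holds for $s^A$.

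Suppose that $s_i^A<s_i^B$, and let
\[
U=\{j\in A:\lambda_j^A\ge\lambda_i^A\},\quad V=\{j\in B:\lambda_j^B\ge\lambda_i^A\}.
\]
By strict convexity, $i\in U\setminus V$, and $s_j^A<s_j^B$ for all $j\in U\setminus V$. On the other hand, there is $T\le\infty$ such that $W_j^B=W_j^A\cap(-\infty,T]$ for all $j\in A$. Using this and the tightness of $V$ and $U$, we get
\begin{align*}
s^B(U\setminus V)&\le|W^B(U\cup V)|-|W^B(V)|\\
&\le|W^B(U)\setminus W^B(U\cap V)|\\
&\le|W^A(U)|-|W^A(U\cap V)|\\
&\le s^A(U\setminus V).
\end{align*}
This is a contradiction. $\blacksquare$

\medskip
\textbf{Proof of Lemma \ref{lem:protect}:}
Define $\eta$ by $1-2\eta=\sigma/\theta$. Let $N$ be the largest number of tasks in a pattern of $\mathcal F$, and let $N\xi$ be the shortest window length in $\mathcal F$. The vector $(\xi,\ldots,\xi)$ is feasible for every pattern. Fix $Z>CN|\mathcal F|$.

Only finitely many pairs (rank, demand) occur in $\mathcal F$. We assign Shannon functions to them in increasing order of rank. For a pair with demand $w$, let $M$ be the maximum of $1$ and the values $\hat f(\eta\xi)$, over all functions $\hat f$ assigned to lower ranks. Choose $f$ with
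\[
f((1-\eta)w)=1,\qquad f((1-2\eta)w)\ge ZNM .
\]
This is possible because, in (\ref{shannon}), the ratio of these two values tends to infinity with $v$, and $g$ then fixes the normalization. Each pattern is now a Shannon instance. Patterns with the same visible tasks give instances with the same visible tasks.

Let $i$ be protected in $I$, and let $M$ be the constant of its pair. Take $1-\eta$ times the vector that witnesses protection, plus $\eta(\xi,\ldots,\xi)$. This vector is feasible and costs at most $M$ per task, so $\OPT\le NM$.

If the controller gives task $i$ channel time below $(1-2\eta)w_i$, it spends at least $ZNM$. By Markov's inequality, this has probability at most $C/Z$. There are at most $N|\mathcal F|$ pairs $(I,i)$, so with positive probability none of these events occurs. Fix such an outcome of the random choices. $\blacksquare$

\medskip
\textbf{Proof of Theorem \ref{thm:fcfs}:}
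\emph{Upper bound.} Lemma~\ref{lem:mono} gives $s_i\ge s_i^*$, which proves the energy bound. If task $j\ge p$ is visible at time $b_p$, the lemma also gives $s_i\le s_i^{\{1,\ldots,j\}}$ for $p\le i\le j$. Hence, by (\ref{chain}),
\begin{equation}\label{key}
\textstyle\sum_{i=p}^js_i\le d_j-a_p\quad\text{if }p\le j,\ a_j\le b_p+H .
\end{equation}
In particular, $s_j\le D$. With $\sigma=\sigma_1$, we prove by induction on $j$ that
\begin{equation}\label{inv}
\sigma(x_j-a_j)\le(d_j-a_j)+(\sigma-1)\delta .
\end{equation}
Since $\delta\le d_j-a_j$, this implies $x_j\le d_j$. Let $p\le j$ be the smallest index with $a_j\le b_p+H$.

\emph{Case 1:} $b_q=a_q$ for some $q\in\{p,\ldots,j\}$. This case includes $p=1$. Take the largest such $q$. Tasks $q,\ldots,j$ are sent without a pause, so (\ref{key}) gives
\[
x_j\le a_q+(d_j-a_q)/\sigma\le a_j+(d_j-a_j)/\sigma ,
\]
which implies (\ref{inv}).

\emph{Case 2:} There is no such $q$. Let $m=p-1\ge1$. Tasks $m,\ldots,j$ are sent without a pause, so (\ref{key}) and $a_m\le a_p$ give $\sigma(x_j-x_m)\le d_j-a_m$. Task $j$ is not visible at time $b_m$, so
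\[
x_m\le b_m+D/\sigma<a_j-H+D/\sigma .
\]
Combining these two inequalities with (\ref{inv}) for $m$, we obtain
\begin{align*}
&\sigma(x_j-a_j)-(d_j-a_j)\\
&\quad\le(x_m-a_m)+(\sigma-1)(x_m-a_j)\\
&\quad\le\frac{D+(\sigma-1)\delta}{\sigma}+(\sigma-1)\Big(\frac D\sigma-H\Big)\\
&\quad=D-(\sigma-1)H+\frac{(\sigma-1)\delta}{\sigma}.
\end{align*}
By (\ref{sigma1}), the last expression equals $(\sigma-1)\delta$. This completes the induction.

\emph{Lower bound.} Suppose that a controller with bandwidth $\sigma\in[1,\sigma_1)$ is $C$-competitive. Fix $\theta\in(\sigma,\sigma_1)$, and let $\Delta=D/(\theta-1)-H$. Since $\theta<\sigma_1$, we have $\Delta>(1-1/\theta)\delta$. We can therefore choose a positive $\delta'\in[\delta,D]$, a small $\varepsilon\in(0,D)$ and a large integer $K$ such that
\begin{equation}\label{choice}
(1-\theta^{-K})\Big(\Delta-\frac{\theta\varepsilon}{\theta-1}\Big)>\Big(1-\frac1\theta\Big)\delta' .
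\end{equation}

In our patterns, task $i=0,1,\ldots$ arrives at $i\varepsilon$ and has rank $i$. It is of one of three kinds:
\begin{itemize}
\item \emph{small}, with window length $D$ and demand $\varepsilon$;
\item \emph{large}, with window length $D$ and demand $D$;
\item \emph{final}, with window length $\delta'$ and demand $\delta'$.
\end{itemize}
Only the last task of a pattern may be final. Apply Lemma~\ref{lem:protect} to the family of all such patterns with arrival times at most $K(D+H+\varepsilon)$.

If at most one task with index $\ge i$ is not small, then task $i$ is protected. Indeed, for $i\le p\le q$,
\[
\textstyle\sum_{l=p}^qw_l\le(q-p)\varepsilon+(d_q-a_q)=d_q-a_p ,
\]
and the constraints (\ref{chain}) with $p<i$ follow from these.

We construct a pattern on which the deterministic controller fails. Let task $m_0=0$ be large. Given $m_r$ with $r<K$, run the controller with all later tasks small, and observe the start time $b_{m_r}\le a_{m_r}+D$. Let $m_{r+1}$ be the first task that arrives after $b_{m_r}+H$. Make it large if $r+1<K$. If $r+1=K$, make it final and end the pattern there. This change does not affect any decision up to time $b_{m_r}$, and the pattern stays in the family.

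When any task $i$ starts, at most one visible task with index $\ge i$ is not small. Thus $i$ is protected in the pattern formed by the visible tasks. The controller makes the same decision for $i$ on that pattern, so the transmission of $i$ lasts at least $w_i/\theta$.

Let $\ell_r=b_{m_r}-a_{m_r}$ and $\gamma_r=a_{m_{r+1}}-a_{m_r}$. By construction, $\gamma_r\le\ell_r+H+\varepsilon$. Tasks $m_r,\ldots,m_{r+1}-1$ have total demand $D+\gamma_r-\varepsilon$. Therefore
\begin{align*}
\ell_{r+1}&\ge\ell_r+(D+\gamma_r-\varepsilon)/\theta-\gamma_r\\
&\ge\ell_r/\theta+(1-1/\theta)\Delta-\varepsilon .
\end{align*}
Since $\ell_0\ge0$, the delay $\ell_K$ is at least the left side of (\ref{choice}). The final task thus departs at least $\ell_K+\delta'/\theta>\delta'$ after its arrival, and misses its deadline. $\blacksquare$

\medskip
\textbf{Proof of Theorem \ref{thm:four}:}
\emph{Upper bound.} The energy bound and (\ref{key}) hold as before. Fix a task $j$, and let $i_0\le j$ be the largest index with $b_{i_0}=a_{i_0}$. Tasks $i_0,\ldots,j$ are sent without a pause. While $i_r\le j$, let $i_{r+1}$ be the first task among $i_r+1,\ldots,j$ that is not visible at time $b_{i_r}$, or $j+1$ if there is none. Set $u_r=d_j-b_{i_r}$ if $i_r\le j$, and $u_r=d_j-x_j$ if $i_r=j+1$. Set also $u_{-1}=u_0>0$.

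For $i_r\le j$, inequality (\ref{key}) and the order of the deadlines give
\[
4(u_r-u_{r+1})\le d_j-a_{i_r}\le u_{r-1}.
\]
The second inequality is an equality for $r=0$, and follows from $a_{i_r}>b_{i_{r-1}}$ for $r\ge1$. Hence $u_r\ge u_{r-1}/2$ implies $u_{r+1}\ge u_r-u_{r-1}/4\ge u_r/2$. By induction, all $u_r$ are positive, so $x_j<d_j$.

\emph{Lower bound.} Suppose that a controller with bandwidth $\sigma\in[1,4)$ is $C$-competitive. Choose $\theta\in(\sigma,4)$ and $\gamma\in(0,1)$ with $\kappa=\gamma^2/\theta>1/4$. Choose an integer $K>2+1/(\kappa-1/4)$, and then $T$ with $(1-\gamma)\kappa^KT/\theta>H$.

Apply Lemma~\ref{lem:protect} to all patterns of at most $K$ tasks in which task $r$ has rank $r$, demand $w_r$ and window $[T-w_r,T]$, where the $w_r$ decrease and belong to the finite set
\[
\{\gamma^nT:n=0,1,\ldots\}\cap[\kappa^KT,T].
\]
The last task of each such pattern is protected.

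Start with $w_1=T$. Given tasks $1,\ldots,r$, run the controller and let $u_r=T-b_r$. Task $r$ lasts at least $w_r/\theta$, so $u_r\ge w_r/\theta$. If $r<K$, choose $w_{r+1}=\gamma^nT$ in $(\gamma^2u_r,\gamma u_r]$. Then $w_{r+1}\ge\kappa w_r$, so the pattern stays in the family. Moreover, $a_{r+1}-b_r\ge(1-\gamma)u_r>H$, so the new task does not change the decisions for tasks $1,\ldots,r$.

For $2\le r<K$, it follows that
\[
u_{r+1}\le u_r-w_r/\theta\le u_r-\kappa u_{r-1}.
\]
The ratios $q_r=u_r/u_{r-1}$ lie in $(0,1)$. Since $1-1/(4q)\le q$ for $q>0$,
\[
q_{r+1}\le1-\kappa/q_r\le q_r-(\kappa-1/4).
\]
This gives $q_K<0$, a contradiction. $\blacksquare$

\medskip
\textbf{Proof of Theorem \ref{thm:pre}:}
\emph{Upper bound.} The weights satisfy
\begin{equation}\label{weights}
\sum_{j>l}\mu_j=\frac1{2P_l}\quad(0\le l\le k),\qquad \sum_j\mu_j=\frac1{P_0}.
\end{equation}

\emph{Step 1: All data are allotted.} Let $L=d_i-a_i+H$, and choose $l\le k$ with $P_l\le L<2P_l$. The set of times $t$ with $i\in A_j(t)$ is
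\[
[a_i-H,\,d_i]\cap[d_i-P_j,\,a_i-H+P_j].
\]
Its length is $0$ for $j<l$, is $2P_l-L$ for $j=l$, and is $L$ for $j>l$. By (\ref{weights}),
\[
\int\phi_i(t)\,dt=\frac{2P_l-L}{2P_l}+\frac{L}{2P_l}=1 .
\]
So all the data of task $i$ are allotted and released by time $d_i$.

\emph{Step 2: Energy.} By Lemma~\ref{lem:mono}, $\psi_i(t)\ge s_i^*\phi_i(t)$. Every unit of data of task $i$ thus receives channel time at least $s_i^*/v_i$, and the task costs at most $f_i(s_i^*)$.

\emph{Step 3: Deadlines.} Fix $u\le y$. We bound the work that is released in $[u,y]$ and belongs to tasks with $d_i\le y$. The rate at which scale $j$ allots such work at time $t$ is $\mu_js^{A_j(t)}(U)$, where
\[
U=\{i\in A_j(t):d_i\le y,\ \max(t,a_i)\ge u\}.
\]
Let $J=[t,t+P_j]\cap[u,y]$. There are three cases.
\begin{itemize}
\item If $t>y$, then $U$ is empty.
\item If $t<u$, the windows of $U$ lie in $J$.
\item If $u\le t\le y$, they lie in $[t-(P_j-H),\,t]\cup J$.
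\end{itemize}
The constraints of $Q(A_j(t))$ therefore give
\[
s^{A_j(t)}(U)\le|J|+(P_j-H)\,\mathbf 1_{[u,y]}(t).
\]
Since $\int|J|\,dt=P_j(y-u)$, the total work in question is at most $(y-u)\sum_j\mu_j(2P_j-H)$. By (\ref{weights}),
\[
\sum_j\mu_j(2P_j-H)=k+1+\frac{R}{2^k}-\frac{H}{H+\delta}=\sigma_2 .
\]

Suppose that a task with deadline $y$ is unfinished at time $y$. Consider the backlog of released work of the tasks with $d_i\le y$. Let $u\le y$ be the last time at which its left limit is zero. These tasks have priority, so they receive the full bandwidth throughout $(u,y]$. Hence more than $\sigma_2(y-u)$ of their work was released in $[u,y]$, contrary to the bound above.

\emph{Lower bound.} We may assume $\delta>0$. Indeed, instances admissible for $\delta>0$ are admissible for $\delta=0$, and (\ref{sigma2}) tends to the value of $\sigma_2$ at $\delta=0$, also when that value is infinite. Suppose that a controller with bandwidth $\sigma<\sigma_2$ is $C$-competitive, and fix $\theta\in(\sigma,\sigma_2)$.

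We use $k+2$ periodic streams. Stream $c$ has window length $\ell_c$ and load $\beta_c$, where
\begin{gather*}
\ell_c=2^{-c}(H+D)-H,\quad\beta_c=1\quad(0\le c\le k),\\
\ell_{k+1}=\delta,\quad\beta_{k+1}=\ell_k/(H+\delta).
\end{gather*}
All $\ell_c$ lie in $[\delta,D]$, and $\sum_c\beta_c=\sigma_2$. We claim that, for $x\ge\delta$,
\begin{equation}\label{tile}
\textstyle\sum_c\beta_c\min\{H+\ell_c,\,(x-\ell_c)^+\}\le x .
\end{equation}
For $c\le k$, the summand is $|[0,x]\cap[\ell_c,2\ell_c+H]|$. Since $2\ell_c+H=\ell_{c-1}$ for $1\le c\le k$, these intervals do not overlap, and they contribute at most $(x-\ell_k)^+$ in total. The last summand is at most $\ell_k$. For $x\le\ell_k$, it is also at most $x$, because $R<2^{k+1}$ gives $\ell_k-\delta<H+\delta$, and so
\[
\ell_k(x-\delta)\le x(\ell_k-\delta)\le x(H+\delta).
\]
This proves (\ref{tile}).

Let $\gamma=(1+\sigma_2\varepsilon/\delta)^{-1}$. Choose $\varepsilon>0$ small and then $n$ large, so that
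\begin{equation}\label{over}
\gamma\sigma_2n\varepsilon>\theta\,(n\varepsilon+D+H).
\end{equation}
At each of the times $\varepsilon,2\varepsilon,\ldots,n\varepsilon$, stream $c$ has an arrival with demand $\gamma\beta_c\varepsilon$. The rank of a task is its deadline. Let $I_t$ be the part of this pattern that is visible at time $t$. Apply Lemma~\ref{lem:protect} to the finite family of all $I_t$.

We show that each task $i$ is protected in $I_t$ for $t=d_i$. The tasks $j\in I_t$ of rank at least that of $i$ satisfy $a_j-H\le t\le d_j$. Consider those whose windows lie in a given interval of length $x\ge\delta$. In stream $c$, their arrival times lie in an interval of length at most $\min\{H+\ell_c,(x-\ell_c)^+\}$. By (\ref{tile}), their total demand over all streams is at most
\[
\gamma(x+\sigma_2\varepsilon)\le x .
\]
Applying this to each component of a union of windows gives all the constraints of $Q(I_t)$.

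Up to time $d_i$, the controller acts on the full pattern as it does on $I_{d_i}$. Hence every task $i$ of the full pattern receives channel time at least $\sigma w_i/\theta$. The total is at least $\sigma\gamma\sigma_2n\varepsilon/\theta$, while at most $\sigma(n\varepsilon+D)$ is available. This contradicts (\ref{over}). $\blacksquare$

\medskip
\textbf{Proof of Theorem \ref{thm:fade}:}
\emph{Upper bound.} Optimal off-line schedules exist. By Jensen's inequality, we may take them constant between consecutive arrivals, deadlines and channel changes, and the cost is then lower semicontinuous on a compact set.

The tasks of $A(u)$ arrive before $u+H$ and are due before $u+h+D\le u+G$. Thus $(z^u,\rho^u)$ can be computed at time $u$, and the schedule of task $i$ is known at time $a_i$. That schedule is an average of schedules that deliver the task within its window, so it does so too.

At time $t$, only the values $u\in(t-h-D,t]$ contribute, each with total bandwidth at most $1$. Hence $\sum_iz_i(t)\le(h+D)/h=\sigma_3$.

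Let $E_i^*$ be the energy of task $i$ in an optimal schedule for the whole instance. Restricting that schedule to $A(u)$ shows that $(z^u,\rho^u)$ costs at most $\sum_{i\in A(u)}E_i^*$. The function $\rho\,\omega_i(z/\rho,t)$ is jointly convex in $(z,\rho)$. The controller therefore spends at most
\[
\frac1h\int\sum_{i\in A(u)}E_i^*\,du=\sum_iE_i^*=\OPT .
\]

\emph{Lower bound.} Suppose that a controller with bandwidth $\sigma$ is $C$-competitive, with $C\ge1$. Fix $h'>\max(h,0)$, $D'\in(0,D)$ and an integer $K\ge2$. Choose $\zeta>0$ with
\[
D'+\zeta\le D,\qquad 2\zeta<h'-h .
\]
Let $j_r=\lceil rh'/D'\rceil$, $M=j_K$ and $X=\{1,\ldots,K\}^K$.

\emph{Step 1: The instances.} Choose pairwise disjoint time intervals of a common small length $\varepsilon$, called slots, as follows. Here $x\in X$, $0\le j\le M$ and $1\le r\le K$.
\begin{itemize}
\item The \emph{chain slot} $(x,j)$ lies in $(jD',jD'+\zeta)$.
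\item The \emph{shared slot} $(r;x_{r+1},\ldots,x_K)$ lies in $(rh',rh'+\zeta)$.
\item The \emph{spare slot} $(r,x)$ lies in $(rh'+D-\zeta,rh'+D)$.
\end{itemize}
Every task has size $v=\nu\varepsilon$ and window length $D$. Its gain is $1$ in its \emph{good} slots and $g_0\le1$ at all other times. The numbers $\nu$ and $g_0$ are chosen below. Each $x\in X$ has $M+K$ potential tasks.
\begin{itemize}
\item The \emph{link} $(x,j)$, $1\le j\le M$, arrives at $(j-1)D'$. Its good slots are the chain slots $(x,j-1)$ and $(x,j)$.
\item The \emph{request} $(r,x)$, $1\le r\le K$, arrives at $rh'$. Its good slots are the shared slot $(r;x_{r+1},\ldots,x_K)$ and the chain slot $(x,j_r)$.
\end{itemize}
All good slots lie in the windows of their tasks.

There is one instance for each $c\in X$. Call request $(r,x)$ \emph{live} if $x$ and $c$ agree in their first $r-1$ coordinates. All links and all live requests are present. If $h=H$, the other requests are absent. Otherwise $h=G-D$, and each other request $(r,x)$ is present and has the spare slot $(r,x)$ as a third good slot.

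In both cases, the controller's information up to time $rh'+\zeta$ depends only on $c_1,\ldots,c_{r-1}$. In the first case, this is because $(r+1)h'>rh'+\zeta+H$. In the second, it is because $(r+1)h'+D-\zeta>rh'+\zeta+G$.

\emph{Step 2: The off-line cost.} Every task can be given a good slot of its own. A present request that is not live takes its spare slot. A live request $(r,x)$ with $x_r=c_r$ takes its shared slot, which no other such request claims. For each $x\ne c$, one request $(r,x)$ remains, where $r$ is the first coordinate in which $x$ and $c$ differ. It takes the chain slot $(x,j_r)$. The link $(x,j)$ then takes $(x,j-1)$ if $j\le j_r$, and $(x,j)$ otherwise. Each link $(c,j)$ takes the chain slot $(c,j)$.

This schedule has spectral efficiency $\nu$. With $N=(M+K)|X|$, it costs at most $N\varepsilon e^\nu$. For every $c$, the controller's expected energy is therefore at most $E=CN\varepsilon e^\nu$. Set $g_0=\varepsilon/E$.

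\emph{Step 3: What the controller can send.} Since $z(e^{\rho/z}-1)\ge\rho$, the expected amount of data sent at gain $g_0$ is at most $g_0E=v/\nu$. A slot offers channel time $\sigma\varepsilon$, and all gains are at most $1$. Sending $Y$ units of data in a slot thus costs at least $\sigma\varepsilon(e^{Y/(\sigma\varepsilon)}-1)$. By Jensen's inequality, for every $c$ and every slot,
\[
\mathbb E\,Y\le\theta v,\quad\text{where}\quad
\theta=\frac\sigma\nu\ln\Big(1+\frac{CNe^\nu}{\sigma}\Big).
\]

Now draw $c$ uniformly from $X$. Condition on the controller's random choices and on all coordinates of $c$ except $c_r$. By Step 1, this fixes what is sent in the shared slot $(r;c_{r+1},\ldots,c_K)$. The request $(r,c)$ is uniformly distributed over the $K$ live requests for which this slot is good. Hence the expected amount of request $(r,c)$ sent in its shared slot is at most $\theta v/K$.

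All $M+K$ tasks belonging to $c$ are present, and none has a spare slot. Their data must be sent in the $M+1$ chain slots of $c$, in their $K$ shared slots, or at gain $g_0$. Taking expectations and dividing by $v$, we obtain
\begin{equation}\label{count}
M+K\le\theta\,(M+2)+1/\nu .
\end{equation}
As $\nu\to\infty$ with $K$ fixed, $\theta\to\sigma$, so $\sigma\ge(M+K)/(M+2)$. Letting $K\to\infty$ gives $\sigma\ge1+D'/h'$. Finally, $D'\uparrow D$ and $h'\downarrow\max(h,0)$ give $\sigma\ge\sigma_3$. $\blacksquare$

\medskip
\textbf{Proof of Corollary \ref{cor:nominal}:}
Keep the timetable and data rates of a schedule with bandwidth $\sigma^*$, and divide all its bandwidths by $\sigma^*$. The energy of data previously sent at spectral efficiency $\nu$ is multiplied by
\begin{equation}\label{squeeze}
\frac{e^{\sigma^*\nu}-1}{\sigma^*(e^\nu-1)}
=\frac{\int_0^\nu e^{\sigma^*x}dx}{\int_0^\nu e^xdx}\le e^{(\sigma^*-1)\nu}.
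\end{equation}

\emph{(i)} Controllers 1 and 2 send all data of task $i$ at spectral efficiency at most $\nu_i$, and spend at most $f_i(s_i^*)$ on it. Apply (\ref{squeeze}).

\emph{(ii)} Add the constraints $\rho_i\le\nu z_i$ to step 1 of Controller 3. They are preserved by restriction and by averaging, so the upper bound in Theorem~\ref{thm:fade} still holds. Then (\ref{squeeze}) gives $C(\nu)\le e^{\nu D/h}$.

Conversely, the off-line schedule in the lower bound of that theorem satisfies these constraints. Hence (\ref{count}) holds with $\sigma=1$ for every achievable ratio $C$, and so for $C=C(\nu)\ge1$. For fixed $K$, it gives
\[
1+\liminf_{\nu\to\infty}\frac{\ln C(\nu)}{\nu}\ge\frac{M+K}{M+2}.
\]
The right side can be made arbitrarily close to $1+D/h$. $\blacksquare$

\medskip
\textbf{Proof of Corollary \ref{cor:delay}:}
For the upper bound, run the schedule of Controller 2 with a delay of $H$. Conversely, take a controller of the stated kind and shift its schedule $H$ time units earlier. This gives a controller with lookahead $H$ that may send task $i$ anywhere in $[a_i-H,d_i]$. The proof of Lemma~\ref{lem:protect} never uses the fact that the controller waits for arrivals. The lower bound of Theorem~\ref{thm:pre} uses it only to bound the available channel time. That bound becomes $\sigma(n\varepsilon+D+H)$, which still contradicts (\ref{over}). $\blacksquare$

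\end{document}
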